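# Global recovery and acceleration of the Davis–Yin splitting for rank-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods that project onto the matrices of rank at most $r$ often find the true low rank matrix, although their theory gives only stationarity or local convergence. We study the Davis–Yin splitting (DYS) with step size $\gamma$ for the sum of a convex function, a rank constraint and the term $\frac\lambda2\|X\|^2$. We prove that if $\frac12<\gamma\lambda\le1$ and a dual certificate exists with a constant spectral margin, then the method converges to the global minimizer from every initial point. The constant $\frac12$ cannot be lowered. In particular, the method completes an incoherent, well conditioned $n\times n$ matrix from $O(nr\log^2n)$ random entries with no initialization procedure. Under a stronger sampling condition, we also find the exact linear rate from the origin. At sampling ratio $p$, a suitable regularization term improves the Douglas–Rachford rate $\sqrt{1-p}$ to $1-\sqrt p$. The rate formula accounts for the speed-up reported by Bian and Zhang.

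## 1. Introduction

Many recovery problems ask for a low rank matrix that fits given data. In this paper we consider the model

$$\min_X\ F(X)+G(X)+H(X),\qquad H(X)=\tfrac\lambda2\|X\|^2, \tag{1.1}$$

where $F$ is proper, closed and convex, $G$ is the indicator function of $\{X:\operatorname{rank}X\le r\}$, and $\|\cdot\|$ is the Frobenius norm. The main example is matrix completion. There a matrix $M$ of rank $r$ is observed on an index set $\Omega$, the projector $P$ sets the other entries to zero, and $F$ is one of

$$F_{\rm pen}(X)=\tfrac12\|P(X-M)\|^2,\qquad F_{\rm con}=\text{indicator of }\{X:PX=PM\}. \tag{1.2}$$

In [9], Bian and Zhang applied the three-operator splitting of Davis and Yin [13] to (1.1) with $F=F_{\rm pen}$. They proved convergence to stationary points for small step sizes, using the threshold $\gamma_0=0.15$ for this example. Their experiments start from $\gamma=10^6\gamma_0$ with $\lambda=1.5\times10^{-6}$. In these experiments the method finds $M$ itself, and it does so several times faster than the Douglas–Rachford splitting (DRS). A similar effect appears in [10]. This raises two questions. When does the method reach the true matrix? Why does such a small regularization term make it so much faster?

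The general theory of nonconvex splitting does not answer either question. Li and Pong [22] and Themelis and Patrinos [25] analyzed DRS, Alcantara, Lee and Takeda [1] enlarged the step size range of DYS, and Atenas and Solodov [4] removed smoothness assumptions by using vanishing steps. These results concern stationary points. In [21], Hesse, Luke and Neumann proved local convergence of DRS for sparse affine feasibility.

The closest work uses duality. Grussler, Rantzer and Giselsson [19] and Balcan, Liang, Woodruff and Zhang [5] showed that (1.1) has no duality gap when a certain certificate exists. The problem can then be solved through its convex envelope; see also [2] for dual ascent. In [18], Grussler and Giselsson used such a certificate to prove convergence of nonconvex DRS inside a ball on which the convex and nonconvex proximal mappings agree. The radius of this ball grows with the step size, but its center also moves, and it never contains the origin.

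For matrix completion, nonconvex guarantees usually rely on a spectral start [15, 23] or on an incoherence penalty [16]. Cai, Lu and You [11] recently obtained a sample size linear in the rank with a specially designed initialization, and optimal sample sizes are studied in [20, 27, 28]. We do not improve these sample sizes. Our aim is to show that the plain splitting iteration needs no initialization, and to find its speed.

**Algorithm 1** (DYS for model (1.1)).

*Step 0.* Choose $\gamma>0$ and $X^0$. Put $\delta=\gamma\lambda$ and $\beta=1-\delta$.

*Step 1.* For $t=0,1,\dots$, set

$$\begin{aligned}U^{t+1}&=\operatorname{prox}_{\gamma F}(X^t),& W^{t+1}&=(2-\delta)U^{t+1}-X^t,\\ V^{t+1}&\in\mathcal P_r(W^{t+1}),& X^{t+1}&=X^t+V^{t+1}-U^{t+1}.\end{aligned}$$

Here $\mathcal P_r(W)$ is the set of best approximations of $W$ of rank at most $r$, and any choice from it is allowed. With $F=F_{\rm pen}$ this is the iteration in [9]. With $\delta=0$ it is DRS.

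Our contributions are the following.

1. For every convex $F$ and $\frac12<\delta\le1$, a certificate with a constant margin forces convergence to the global minimizer from every $X^0$ (Theorem 3.5). No smoothness, restricted isometry or boundedness assumption is used. The statement fails for every $0<\delta<\frac12$ (Proposition 3.6).

2. For matrix completion, we determine the sampling threshold of the method up to a factor $\log^2n$. Above it every initial point leads to $M$, and below it none does (Theorem 4.1).

3. From $X^0=0$, with a sample size quadratic in $r$, we find the linear rate as a function of $\delta$ and $p$ (Theorem 4.2). The best $\delta$ gives $O(p^{-1/2})$ iterations per digit of accuracy, against order $p^{-1}$ for DRS.

To our knowledge these are the first global recovery guarantees for rank-constrained DYS or DRS in matrix completion.

Section 2 fixes notation. Section 3 treats the general model, Section 4 treats matrix completion, and Section 5 lists what remains open. The proofs are in the appendices.

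## 2. Notation and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The $i$th row of $X$ is $X_i$, and $X^+$ is the pseudoinverse. By the Eckart–Young theorem, if $V\in\mathcal P_r(W)$ and $N=W-V$, then

$$V^\top N=0,\qquad NV^\top=0,\qquad \|N\|_{\rm op}=\sigma_{r+1}(W)\le\sigma_r(V). \tag{2.1}$$

Throughout, $M=Q\Sigma R^\top$ is a thin singular value decomposition of a matrix of rank $r$, and $\sigma=\sigma_r(M)$. Along Algorithm 1 we put

$$D^t=V^t-M,\qquad N^t=W^t-V^t,\qquad Y^t=U^t-X^{t-1}.$$

**Definition 2.1** (tangent space). The space $\mathcal T$ is the range of the orthogonal projector

$$P_{\mathcal T}X=QQ^\top X+XRR^\top-QQ^\top XRR^\top. \tag{2.2}$$

Thus $S\in\mathcal T^\perp$ means that $Q^\top S=0$ and $SR=0$, and $\|P_{\mathcal T^\perp}X\|_{\rm op}\le\|X\|_{\rm op}$.

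**Definition 2.2** (spread). The number $\nu$ is the largest squared norm of a row or column of $M/\sigma$.

The rows of $Q$ and $R$ have norm at most $\sqrt\nu$. If $M$ is $n\times n$ with condition number $\kappa$ and standard coherence $\mu$, then $r/n\le\nu\le\kappa^2\mu r/n$.

**Definition 2.3** (max norm). We set $\|X\|_{\max}=\min_{X=AB^\top}\max_i\|A_i\|\max_j\|B_j\|$.

This is a norm. It satisfies Schur's inequality for the entrywise product,

$$\|J\circ X\|_{\rm op}\le\|J\|_{\rm op}\|X\|_{\max}\quad\text{for all }J,X. \tag{2.3}$$

Indeed, $x^\top(J\circ AB^\top)y=\sum_k(x\circ Ae_k)^\top J(y\circ Be_k)$, and Cauchy–Schwarz applies. Estimates of this kind were used for matrix completion in [8].

## 3. Convergence analysis

In this section the matrices may have any shape. For $t\ge1$, the steps of Algorithm 1 give

$$-Y^t\in\gamma\partial F(U^t),\qquad W^t=\beta U^t+Y^t,\qquad U^{t+1}-Y^{t+1}=X^t=V^t-Y^t. \tag{3.1}$$

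**Assumption 3.1.** We have $\lambda>0$, and there are a matrix $M\in\operatorname{dom}F$ of rank $r$, a matrix $Z=M+S$, and numbers $\theta,\varepsilon_0\ge0$ such that

- (a1) $S\in\mathcal T^\perp$ and $\|S\|_{\rm op}\le\theta\sigma$;
- (a2) $F(X)\ge F(M)-\lambda\langle Z,X-M\rangle-\varepsilon_0$ for all $X$.

**Remark 3.2.** For $\varepsilon_0=0$, condition (a2) says that $-\lambda Z\in\partial F(M)$. With $\theta<1$, this is the strong duality certificate of [5, 19]. We allow $\varepsilon_0>0$ in order to treat $F_{\rm pen}$.

The analysis rests on part (ii) of the next lemma. Part (i) is a known curvature bound; compare [6].

**Lemma 3.3.** *Let $S\in\mathcal T^\perp$.*

*(i) If $\operatorname{rank}X\le r$, then $2\sigma\langle S,X-M\rangle\le\|S\|_{\rm op}\|X-M\|^2$.*

*(ii) Let $W$ be any matrix and $V\in\mathcal P_r(W)$. Put $N=W-V$, $D=V-M$ and $E=W-M-S$. Then*

$$k:=\|D\|^2-\|Q^\top D\|^2-\|Q^\top N\|^2\ge0,$$

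$$2\langle E,D\rangle\ge\big(1-\|S\|_{\rm op}/\sigma\big)\|D\|^2+\|Q^\top E\|^2+k. \tag{3.2}$$

Without its last two terms, (3.2) is just too weak to give descent, because a full splitting step costs $\|D\|^2$. We recover the missing amount by combining these two terms over consecutive iterations. This leads to an energy function with a negative term. Put

$$f(X)=\gamma\big(F(X)-F(M)+\lambda\langle Z,X-M\rangle+\varepsilon_0\big)\ge0,$$

$$\Theta_t=\|Y^t-\delta Z\|^2+\frac{1+2\beta}4\|U^t-M\|^2+2\beta f(U^t)-\frac12\|Q^\top(W^t-M)\|^2.$$

**Lemma 3.4.** *Let Assumption 3.1 hold and let $\frac12<\delta\le1$. Then for all $t\ge1$ we have $\Theta_t\ge0$ and*

$$\Theta_{t+1}-\Theta_t\le-\Lambda\|V^t-M\|^2+2\gamma\varepsilon_0,\qquad\Lambda:=\frac{2\delta-1}{18}-\theta.$$

**Theorem 3.5** (Global convergence to the global minimizer). *Let Assumption 3.1 hold with $\frac12<\delta\le1$ and $\Lambda>0$. Then for every $X^0$ and every $\ell\ge1$,*

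$$\Lambda\sum_{t=1}^\ell\|V^t-M\|^2\le\|X^0-M+\delta Z\|^2+2\gamma\varepsilon_0(\ell+1). \tag{3.3}$$

*If $\varepsilon_0=0$, then $M$ is the unique global minimizer of (1.1), and both $U^t$ and $V^t$ converge to $M$.*

The theorem asks for a large step, $\gamma>1/(2\lambda)$. This requirement cannot be relaxed to any smaller constant.

**Proposition 3.6** (Sharpness of the threshold). *For every $\delta\in(0,\frac12)$ there is a problem with $2\times2$ matrices that satisfies Assumption 3.1 with $\theta=\varepsilon_0=0$, and for which Algorithm 1 has a fixed point with $V^t\ne M$.*

**Remark 3.7.** Suppose that $F$ depends only on the diagonal and that $X^0$ is diagonal. Keeping the $r$ largest diagonal entries in modulus is then an admissible projection. Hence Theorem 3.5 also covers the constraint $\|x\|_0\le r$. In that case Assumption 3.1 is a version, with a margin, of the exactness condition in [24].

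The results of this section are proved in Appendix A.

## 4. Low rank matrix recovery

Now $M$ is $n\times n$ with $n\ge3$, and $F$ is given by (1.2). We write $\Omega\sim{\rm Ber}(p)$ when each entry is observed independently with probability $p$. For $F_{\rm con}$, the algorithm depends on $\gamma$ and $\lambda$ only through $\delta$.

### 4.1. Recovery from every initial point

**Theorem 4.1** (Sampling threshold). *There is an absolute constant $C$ for which the following statements hold.*

*(i) Let $\frac12<\delta\le1$ and $\Omega_0\sim{\rm Ber}(p)$, where*

$$p\ge C(2\delta-1)^{-2}\,\nu\log^2n.$$

*With probability at least $1-n^{-9}$, the following is true for all $\Omega\supseteq\Omega_0$ and all $X^0$. If $F=F_{\rm con}$, then $V^t\to M$ and*

$$\sum_{t\ge1}\|V^t-M\|^2\le\frac C{2\delta-1}\Big(\|X^0\|^2+\frac{\log n}p\|M\|^2\Big).$$

*If $F=F_{\rm pen}$, then for all $\ell\ge1$,*

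$$\frac1\ell\sum_{t=1}^\ell\|V^t-M\|^2\le\frac C{2\delta-1}\Big(\frac{\|X^0\|^2}\ell+\Big(\frac1\ell+\lambda\Big)\frac{\log n}p\|M\|^2\Big).$$

*(ii) Let $\delta>0$, $F=F_{\rm con}$ and $\Omega\sim{\rm Ber}(p)$. The probability that some sequence generated by Algorithm 1 satisfies $V^t\to M$ is at most $p+p/(\delta^2\nu)$.*

For fixed $\delta$, therefore, $O(\kappa^2\mu nr\log^2n)$ entries suffice, and revealing further entries in any pattern does no harm. For every $M$ with $\nu\le1$, part (ii) shows that $p$ must be at least of order $\nu$. The dependence on the conditioning through $\nu$ thus belongs to the method.

### 4.2. The exact rate and acceleration

Let $0\le\delta\le1$. Define $a_0=0$, $a_1=(1+\beta)p$ and

$$a_{t+1}=(1+\beta)(1-p)a_t-\beta(1-p)a_{t-1}+p. \tag{4.1}$$

Let $\rho=\rho(\delta,p)$ be the largest modulus of a root of

$$z^2-(1+\beta)(1-p)z+\beta(1-p), \tag{4.2}$$

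and put $\vartheta=1-\beta(1-p)$, so that $\max(\delta,p)\le\vartheta\le\delta+p$. Let $h=0$ for $F_{\rm con}$ and $h=1/\gamma$ for $F_{\rm pen}$. We write $\mathbf 1$ for the all-ones matrix and $P-p$ for $P-p\,{\rm Id}$.

**Theorem 4.2** (Linear rate from the origin). *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Suppose that $X^0=0$, $\nu\le p\le\frac18$ and $\vartheta\ge\eta\sqrt p$. Suppose also that for some $\varepsilon\le c_\eta/\log^4n$,*

$$\nu\|(P-p)\mathbf 1\|_{\rm op}\le\varepsilon p,\qquad\|P_{\mathcal T}(P-p)P_{\mathcal T}\|_{\rm op}\le\varepsilon p,\qquad h\sqrt{n\nu}\le\varepsilon p^{3/2}. \tag{4.3}$$

*Put $\bar\rho=\rho+\eta(1-\rho)$ and $t_*=\lceil20\log n/(1-\bar\rho)\rceil$. Then for $1\le t\le t_*$,*

$$\|V^t-a_tM\|_{\rm op}\le C_\eta\,\varepsilon\sigma\log^3n, \tag{4.4}$$

$$\|V^t-M\|\le C_\eta\frac\vartheta{\sqrt p}\Big(\bar\rho^{\,t}+\frac{\delta h}p\Big)\|M\|. \tag{4.5}$$

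*If $h=0$, then (4.5) holds for all $t\ge1$.*

*For $\Omega\sim{\rm Ber}(p)$ with $p\ge C_\eta n\nu^2\log^9n$, the first two conditions in (4.3) hold with probability at least $1-n^{-10}$, for an admissible $\varepsilon=O(\nu\sqrt{n\log n/p})$.*

For $F_{\rm pen}$ the term $\delta h/p$ equals $\lambda/p$, and it reflects the bias caused by the regularization.

**Remark 4.3** (exactness). Fix $p$ and $\delta$, take $h=0$, and let $n\to\infty$ with $n\nu$ bounded by a power of $\log n$. The matrix $V^t-a_tM$ has rank at most $2r$. Hence (4.4) shows that $\|V^t-M\|/\|M\|\to|1-a_t|$ in probability for every $t$. Moreover $\limsup_t|1-a_t|^{1/t}=\rho$; see Appendix C. So $\rho$ cannot be replaced by a smaller number.

**Remark 4.4** (acceleration). Put $\delta_*=2\sqrt p/(1+\sqrt p)$. From (4.2),

$$\rho=\sqrt{(1-\delta)(1-p)}\ \ (0\le\delta\le\delta_*),\qquad\rho(\delta_*,p)=1-\sqrt p,\qquad\rho(1,p)=1-p.$$

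The roots satisfy $(1-z_1)(1-z_2)=p$, so $\rho\ge1-\sqrt p$ and $\delta_*$ is optimal. The choice $\delta_*$ satisfies $\sqrt p\le\vartheta\le2\sqrt p$ for every $p$. The choice $\delta=0$, which is DRS, is covered for each fixed $p$ by taking $\eta\le\sqrt p$.

Formulas of this type are known for two subspaces [3, 7] and for the final phase of regularized basis pursuit [14]. Theorem 4.2 shows that such a formula governs the whole nonconvex trajectory. Its proof is deterministic. The iterates remain incoherent because of a Pythagorean inequality in each row and column, so the leave-one-out arguments of [15, 23] are not needed.

Theorems 4.1 and 4.2 are proved in Appendices B and C.

### 4.3. Comparison with the reported numerical examples

The initial parameters in [9] give $\delta=0.225$. The table compares $\log(10^4)/\log(1/\rho)$ with the iteration counts reported there for rank 10 and tolerance $10^{-4}$, in order of increasing $n$.

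| $p$ | method | $\rho$ | predicted | reported in [9] |
|---|---|---|---|---|
| 0.08 | DRS | 0.959 | 221 | 337, 282, 252, 244 |
| 0.08 | DYS | 0.844 | 54 | 56, 54, 50, 45 |
| 0.05 | DRS | 0.975 | 359 | 541, 455, 429, 411 |
| 0.05 | DYS | 0.858 | 60 | 75, 60, 59, 58 |

No parameter is fitted. The comparison is only an illustration: it keeps $\gamma$ at its initial value, whereas [9] allows it to decrease, and our constants are not meant to cover these matrix sizes. The counts reported for rank 30 are larger.

## 5. Concluding remarks

The product $\delta=\gamma\lambda$ controls the behavior of DYS under a rank constraint. For $\frac12<\delta\le1$, a dual certificate with a margin makes the global minimizer attract every trajectory. For $\delta$ near $2\sqrt p$, the regularization term damps the oscillations of DRS and gives a square-root acceleration.

Several questions remain. We have not optimized the margin $(2\delta-1)/18$. From arbitrary initial points we prove square-summable errors but no linear rate. Finally, Theorem 4.2 starts at the origin and needs a sample size quadratic in $r$, and we do not know whether either restriction is necessary.

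## Appendix A. Proofs of the results in Section 3

*Proof of Lemma 3.3.* (i) We may assume $\|S\|_{\rm op}=\sigma$. Then $M\in\mathcal P_r(M+S)$, so $\|S\|^2\le\|S-(X-M)\|^2$. This is the claim.

(ii) Since $(I-QQ^\top)M=0$, the inequality $k\ge0$ means that $\|Q^\top N\|\le\|(I-QQ^\top)V\|$. If $\operatorname{rank}V<r$, then $N=0$. Otherwise let $\tilde Q$ be an orthonormal basis of the column space of $V$. Both $\|Q^\top(I-\tilde Q\tilde Q^\top)\|^2$ and $\|(I-QQ^\top)\tilde Q\|^2$ equal $r-\|Q^\top\tilde Q\|^2$. Hence by (2.1),

$$\|Q^\top N\|=\|Q^\top(I-\tilde Q\tilde Q^\top)N\|\le\sigma_r(V)\|(I-QQ^\top)\tilde Q\|\le\|(I-QQ^\top)V\|.$$

Next, $NV^\top=0$ gives $\langle N,V\rangle=\langle Q^\top N,Q^\top V\rangle=0$. Therefore

$$\langle N,D\rangle=-\langle Q^\top N,Q^\top M\rangle=\langle Q^\top N,Q^\top D\rangle.$$

Since $Q^\top E=Q^\top D+Q^\top N$, it follows that $2\langle N,D\rangle=\|Q^\top E\|^2+k-\|D\|^2$. Using $E=D+N-S$, we obtain

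$$2\langle E,D\rangle=\|D\|^2+\|Q^\top E\|^2+k-2\langle S,D\rangle.$$

Part (i) now gives (3.2). ∎

*Proof of Lemma 3.4.* Note that $0\le\beta<\frac12$, and put $\tau=2\delta-1=1-2\beta$. Define

$$\hat U^t=U^t-M,\qquad\hat Y^t=Y^t-\delta Z,\qquad E^t=W^t-M-\delta S,$$

$$u_t=\|\hat U^t\|,\qquad v_t=\|Q^\top E^t\|,\qquad f_t=f(U^t),\qquad m_t=-\langle\hat U^t,\hat Y^t\rangle.$$

Relations (3.1) become

$$-\hat Y^t\in\partial f(U^t),\qquad E^t=\beta\hat U^t+\hat Y^t,\qquad\hat U^{t+1}-\hat Y^{t+1}=D^t-\hat Y^t. \tag{A.1}$$

The last term of $\Theta_t$ is $-\frac12v_t^2$, and $\frac12v_t^2\le\|\hat Y^t\|^2+\beta^2u_t^2$. Thus $\Theta_t\ge0$. Since $f$ is convex and $f(M)=\gamma\varepsilon_0$, we also have

$$m_t\ge f_t-\gamma\varepsilon_0\ge-\gamma\varepsilon_0,\qquad-\langle\hat U^t,\hat Y^{t+1}\rangle\le f_t-f_{t+1}+m_{t+1}. \tag{A.2}$$

We first derive a basic descent inequality. Squaring the last identity in (A.1) gives

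$$u_{t+1}^2+\|\hat Y^{t+1}\|^2+2m_{t+1}=\|\hat Y^t\|^2+\|D^t\|^2-2\langle E^t,D^t\rangle+2\beta\langle\hat U^t,D^t\rangle.$$

Apply Lemma 3.3(ii) with $\delta S$ in place of $S$, and let $k_t$ be the resulting number $k$. Then

$$\|D^t\|^2-2\langle E^t,D^t\rangle\le\theta\|D^t\|^2-v_t^2-k_t.$$

Since $D^t=\hat U^{t+1}+\hat Y^t-\hat Y^{t+1}$, the second inequality in (A.2) gives

$$\langle\hat U^t,D^t\rangle\le\tfrac12(u_t^2+u_{t+1}^2)-m_t+f_t-f_{t+1}+m_{t+1}.$$

Put $e_t=\|\hat Y^t\|^2+\beta u_t^2+2\beta f_t\ge0$. We combine the last three displays and use $-2(1-\beta)m_{t+1}-2\beta m_t\le2\gamma\varepsilon_0$. This yields

$$e_{t+1}-e_t\le-\tau u_{t+1}^2-v_t^2-k_t+\theta\|D^t\|^2+2\gamma\varepsilon_0. \tag{A.3}$$

Next we bound $\|D^t\|$ by the negative terms of neighboring steps. By (A.1),

$$E^t-D^t=E^{t+1}-(1+\beta)\hat U^{t+1}+\beta\hat U^t.$$

As $Q^\top N^t=Q^\top(E^t-D^t)$, we obtain

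$$\|Q^\top N^t\|^2\le\big(v_{t+1}+\tfrac32u_{t+1}+\tfrac12u_t\big)^2\le3\big(v_{t+1}^2+\tfrac32u_{t+1}^2+\tfrac12u_t^2\big).$$

Also $\|Q^\top D^t\|\le v_t+\|Q^\top N^t\|$. The definition of $k_t$ therefore gives $\|D^t\|^2\le k_t+2v_t^2+3\|Q^\top N^t\|^2$. Since $\tau\le1$,

$$\frac\tau{18}\|D^t\|^2\le k_t+\frac12v_t^2+\frac12v_{t+1}^2+\frac{3\tau}4u_{t+1}^2+\frac\tau4u_t^2. \tag{A.4}$$

Finally, $\Theta_t=e_t+\frac\tau4u_t^2-\frac12v_t^2$. By (A.3), $\Theta_{t+1}-\Theta_t$ is at most $\theta\|D^t\|^2+2\gamma\varepsilon_0$ minus the right side of (A.4). This proves the lemma. ∎

*Proof of Theorem 3.5.* We have $X^0-M+\delta Z=\hat U^1-\hat Y^1$. By (A.2),

$$\|X^0-M+\delta Z\|^2\ge u_1^2+\|\hat Y^1\|^2+2f_1-2\gamma\varepsilon_0\ge\Theta_1-2\gamma\varepsilon_0.$$

Summing the inequality of Lemma 3.4 gives (3.3).

Let $\varepsilon_0=0$. Then $\sum_t\|D^t\|^2<\infty$, and summing (A.3) gives $\sum_tu_t^2<\infty$. For $\operatorname{rank}X\le r$, condition (a2) and Lemma 3.3(i) give

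$$(F+H)(X)-(F+H)(M)\ge\tfrac\lambda2\|X-M\|^2-\lambda\langle S,X-M\rangle\ge\tfrac\lambda2(1-\theta)\|X-M\|^2.$$

Hence $M$ is the unique global minimizer. ∎

*Proof of Proposition 3.6.* Choose $a>0$ with $s:=\delta(2+a^2)<1$. Take $r=1$ and

$$M=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}1&a\\a&a^2\end{pmatrix},\qquad N=s\begin{pmatrix}a^2&-a\\-a&1\end{pmatrix}.$$

Let $F$ be the indicator of the line through $M$ and $V$. Since $\langle M,V-M\rangle=0$, Assumption 3.1 holds with $S=0$ and $\varepsilon_0=0$. We also have $\langle\delta V+N,V-M\rangle=0$. Thus $X^0=V-(\delta V+N)$ gives $U^1=V$ and $W^1=V+N$. The rank one matrices $V$ and $N$ have orthogonal ranges, and their nonzero eigenvalues are $1+a^2$ and $s(1+a^2)$. Hence $V^1=V$ and $X^1=X^0$. ∎

## Appendix B. Proof of Theorem 4.1

In Appendices B and C we rescale so that $\sigma=1$. We use the matrix Bernstein inequality [26, Theorem 1.6] in the following form. Let $A_k$ be independent centered $d_1\times d_2$ matrices with $\|A_k\|_{\rm op}\le b$. Suppose that $\sum\mathbb EA_kA_k^\top$ and $\sum\mathbb EA_k^\top A_k$ have operator norm at most $v$. Then

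$$\mathbb P\Big(\Big\|\sum A_k\Big\|_{\rm op}\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

Let $\|X\|_\nu$ be the least $c$ such that all rows and columns of $X$ have norm at most $c\sqrt\nu$ and all entries have modulus at most $c\nu$. Since $M=MRR^\top$, we have $\|M\|_\nu\le1$. The next lemma is a variant of the estimates in [12].

**Lemma B.1.** *Let $\Omega'\sim{\rm Ber}(q)$ with $q\ge\nu\log n$. Put $\xi=q^{-1}P_{\Omega'}-{\rm Id}$ and $\epsilon_q=C_0\sqrt{\nu\log n/q}$, where $C_0\ge1$ is a large absolute constant. For each fixed $X$, with probability at least $1-n^{-10}$,*

$$\|P_{\mathcal T}\xi P_{\mathcal T}\|_{\rm op}\le\epsilon_q,\qquad\|\xi X\|_{\rm op}\le\epsilon_q\|X\|_\nu,\qquad\|P_{\mathcal T}\xi X\|_\nu\le\epsilon_q\|X\|_\nu.$$

*Proof.* Let $\|X\|_\nu=1$, and apply Bernstein's inequality with one summand per entry.

- For $P_{\mathcal T}\xi P_{\mathcal T}$ take $b=v=2\nu/q$, since $\|P_{\mathcal T}e_ie_j^\top\|^2\le2\nu$.
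- For $\xi X$ take $b=v=\nu/q$.
- For each row of $(\xi X)R$ and each column of $Q^\top(\xi X)$ take $b=\nu^{3/2}/q$ and $v=\nu^2/q$.

Put $x=\sqrt{\nu\log n/q}$. By a union bound, the first two objects have operator norm $O(x)$, and all the vectors have norm $O(x\sqrt\nu)$. By (2.2), the rows and columns of $P_{\mathcal T}\xi X$ then have norm $O(x\sqrt\nu)$, and its entries are $O(x\nu)$. ∎

*Proof of Theorem 4.1.* (i) We build the certificate by the golfing scheme of Gross [17], as was done for this model in [5]. Put $\theta=(2\delta-1)/36$ and $L=\lceil\log_2n\rceil$. Write $\Omega_0$ as a union of independent sets $\Omega_1,\dots,\Omega_L\sim{\rm Ber}(q)$ with $q\ge p/L$. For $C$ large we have $\epsilon_q\le\theta/4$.

Define $M_0=M$ and $M_l=-P_{\mathcal T}\xi_lM_{l-1}$; in this part subscripts on $M$ index the steps. Since $M_{l-1}$ is independent of $\Omega_l$, Lemma B.1 applies at each step. With probability at least $1-n^{-9}$ all its conclusions hold, and then

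$$\|M_l\|_\nu\le2^{-l},\qquad\|M_l\|\le2^{-l}\|M\|.$$

The operator $\mathcal A=q^{-1}P_{\mathcal T}P_{\Omega_1}P_{\mathcal T}$ has spectrum in $[\frac12,\frac32]$ on $\mathcal T$. Put

$$Z=\frac1q\sum_{l=1}^LP_{\Omega_l}M_{l-1}+\frac1qP_{\Omega_1}\mathcal A^{-1}M_L.$$

This matrix is supported on $\Omega_0$, and $P_{\mathcal T}Z=\sum_l(M_{l-1}-M_l)+M_L=M$. The last term of $Z$ has Frobenius norm at most

$$\sqrt{2/q}\,\|M_L\|\le2^{-L}\sqrt{2n\nu/q}\le2\epsilon_q.$$

Consequently,

$$\|Z-M\|_{\rm op}\le\sum_l\|\xi_lM_{l-1}\|_{\rm op}+2\epsilon_q\le4\epsilon_q\le\theta,\qquad\|Z\|\le2\sqrt{2/q}\,\|M\|.$$

For every $\Omega\supseteq\Omega_0$ we have $PZ=Z$. Hence (a2) holds with $\varepsilon_0=0$ for $F_{\rm con}$, and with $\varepsilon_0=\lambda^2\|Z\|^2/2$ for $F_{\rm pen}$. Since $\Lambda=\theta$, both bounds follow from (3.3).

(ii) After transposing if necessary, choose a row with $\|M_i\|^2=\nu$. For $F_{\rm con}$, each $Y^t$ is supported on $\Omega$, and $U^{t+1}=PM+({\rm Id}-P)V^t$. Suppose that $V^t\to M$. Then $U^t\to M$, and $N^t$ is bounded by (2.1).

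Pass to a subsequence in $Y^t=V^t-\beta U^t+N^t$. The limit $Y=\delta M+N$ is supported on $\Omega$, with $NM^\top=0$ and $\|N\|_{\rm op}\le1$. Therefore

$$\delta\nu=\langle Y_i,M_i\rangle=\langle Y_i,(PM)_i\rangle\le\sqrt{\delta^2\nu+1}\,\|(PM)_i\|.$$

Since $\mathbb E\|(PM)_i\|^2=p\nu$, Markov's inequality gives the claim. ∎

## Appendix C. Proof of Theorem 4.2

The statement about random sampling follows from Lemma B.1 with $q=p$ and $X=\mathbf 1$, because $\|\mathbf 1\|_\nu=\sqrt{n/\nu}$ and $n\nu\ge1$. The rest of the proof is deterministic.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\eta$. The constant $c_\eta$ is chosen last. We often use $p\lesssim\vartheta^2$, and we put

$$K=\log n,\qquad\alpha_t=pt\min(t,1/\vartheta).$$

By (2.3) and (4.3), every matrix $X$ satisfies

$$\|(P-p)X\|_{\rm op}\le\frac{\varepsilon p}\nu\|X\|_{\max},\qquad\text{and also}\qquad\|PP_{\mathcal T}\|_{\rm op}\le\sqrt{2p}. \tag{C.1}$$

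### C.1. The scalar recursion

Let

$$\mathbf A=\begin{pmatrix}\beta&1\\-p\beta^2&1-(1+\beta)p\end{pmatrix},\qquad\mathbf D=\begin{pmatrix}\vartheta&0\\0&1/\vartheta\end{pmatrix}.$$

The characteristic polynomial of $\mathbf A$ is (4.2).

**Lemma C.1.** *The following statements hold.*

*(i) $\rho\ge\frac13$ and $1-\rho\asymp p/\vartheta$.*

*(ii) The numbers $\phi_k=(\mathbf A^k)_{11}-(1+\beta)p(\mathbf A^k)_{12}$ satisfy $\sum_{k=0}^{t-1}|\phi_k|\lesssim\min(t,1/\vartheta)$.*

*(iii) There is a symmetric matrix $\mathbf L\succeq\mathbf D$ with $\mathbf A^\top\mathbf L\mathbf A=\bar\rho^2(\mathbf L-\mathbf D)$ and*

$$\mathbf L\succeq\tfrac13e_1e_1^\top,\qquad\mathbf L_{11}\lesssim1,\qquad|\mathbf L_{12}|\lesssim1/\vartheta,\qquad\mathbf L_{22}\lesssim1/p.$$

*(iv) $\min(1,\alpha_t)\lesssim a_t\le2$ for all $t\ge1$, and $\limsup_t|1-a_t|^{1/t}=\rho$.*

*Proof.* (i) Order the roots so that $|z_2|\le|z_1|=\rho$. They satisfy

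$$z_1+z_2=(1+\beta)(1-p),\qquad(1-z_1)(1-z_2)=p,\qquad|z_2|\le\sqrt{1-\vartheta}\le1-\vartheta/2.$$

Hence $\rho\ge\frac7{16}$, $|1-z_1|\le2p/\vartheta$, $|z_2-\beta|\le4p/\vartheta$ and $|z_1-\beta|\lesssim\vartheta$. Real roots are nonnegative, and in that case $1-\rho=p/(1-z_2)\asymp p/\vartheta$. For nonreal roots, $\vartheta/2\le1-\rho\le2p/\vartheta$, which gives the same conclusion.

(ii) Put $\rho_1=(\rho+\bar\rho)/2$. Then $\rho_1-|z_2|\ge\frac\eta2(1-|z_2|)\gtrsim\vartheta$. By the Cayley–Hamilton theorem,

$$\mathbf A^k=z_2^kI+\Big(\sum_{j<k}z_1^jz_2^{k-1-j}\Big)\begin{pmatrix}\beta-z_2&1\\-p\beta^2&z_1-\beta\end{pmatrix}.$$

The sum has modulus at most $\rho_1^k/(\rho_1-|z_2|)$. Thus, entry by entry,

$$|\mathbf A^k|\lesssim|z_2|^ke_1e_1^\top+\rho_1^k\begin{pmatrix}p/\vartheta^2&1/\vartheta\\p/\vartheta&1\end{pmatrix}. \tag{C.2}$$

So $|\phi_k|\lesssim|z_2|^k+(p/\vartheta^2)\rho_1^k$, which gives (ii).

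(iii) Put $\mathbf L=\sum_{k\ge0}\bar\rho^{-2k}(\mathbf A^k)^\top\mathbf D\mathbf A^k$. We have $\sum_k(|z_2|/\bar\rho)^k\lesssim1/\vartheta$ and $\sum_k(\rho_1/\bar\rho)^k\lesssim\vartheta/p$. Together with (C.2), these give convergence and the three upper bounds. The identity for $\mathbf A^\top\mathbf L\mathbf A$ follows by shifting the index.

For the lower bound, write $\mathbf A^kx=(d_k,y_k)$. Then $d_{k+1}-d_k=-\delta d_k+y_k$, so

$$d_k^2-d_{k+1}^2\le2|d_k|\,|d_{k+1}-d_k|\le3\vartheta d_k^2+y_k^2/\vartheta.$$

Summing gives $d_0^2\le3x^\top\mathbf Lx$.

(iv) The increments $w_t=a_t-a_{t-1}$ satisfy $w_{t+1}=(1-\vartheta)w_t+p(1-a_t)$. Put $\mathcal E_t=p(1-a_t)^2+(1-\vartheta)w_t^2$. Expanding gives

$$\mathcal E_{t+1}=\mathcal E_t-(1-\vartheta)(w_{t+1}-w_t)^2-(2\vartheta-p)w_{t+1}^2\le\mathcal E_t-\vartheta w_{t+1}^2.$$

Also $\mathcal E_1\le p-2pw_1+w_1^2\le p$. Hence $0\le a_t\le2$.

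By (i), $a_t\to1$. Let $t_0$ be the first index with $a_{t_0}>\frac12$. For $t\le t_0$ we have $w_t\ge\frac p2\sum_{k<t}(1-\vartheta)^k$, and so $a_t\gtrsim\alpha_t$. In particular $t_0\lesssim\vartheta/p$. Since $\sum_{s=2}^{t_0}w_s\ge\frac14$, Cauchy–Schwarz gives $p(1-a_t)^2\le p-\vartheta/(16t_0)$ for $t\ge t_0$. Thus $a_t\gtrsim1$ for these $t$.

Finally, $1-a_t$ solves the homogeneous recursion. The claim about the upper limit could fail only if $|z_2|<\rho$ and $1-a_t=z_2^t$. This would force $z_1=\beta$. But (4.2) has the value $p\beta^2$ at $\beta$, so $z_1=0$, contrary to (i). ∎

We call $1\le t\le t_*+2$ the *window*. In the window, $t\lesssim K\vartheta/p$ and $a_t\gtrsim\alpha_t/K$.

### C.2. Incoherence of the iterates

Put $c=1/(1+h)$ and $V^0=Y^0=0$. For both functions in (1.2), we have $Y^{t+1}=c\,(Y^t+P(M-V^t))$ for $t\ge0$. Define $B^t=(1+\beta)Y^t-\beta Y^{t-1}$, which is supported on $\Omega$. Then $B^1=(1+\beta)cPM$, and for $t\ge1$,

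$$W^t=\beta V^{t-1}+B^t,\qquad(1+h)B^{t+1}=B^t-P\big((1+\beta)D^t-\beta D^{t-1}\big). \tag{C.3}$$

Eliminating $B^t$ and $B^{t+1}$ gives

$$W^{t+1}=cPM+cPN^t+({\rm Id}-cP)\beta V^t. \tag{C.4}$$

**Lemma C.2.** *For all $t\ge1$ and every row, and likewise for every column,*

$$\|V_i^t\|+\|B_i^t\|\lesssim t\sqrt{p\nu},\qquad\delta\sum_{s=1}^t\|V_i^s\|^2\lesssim t^2p\nu.$$

*Proof.* By (2.1), $V_i^t\perp N_i^t$. By (C.4), each entry of $W^{t+1}-cPM$ is a convex combination of the corresponding entries of $N^t$ and $\beta V^t$. Hence

$$\|W_i^{t+1}-c(PM)_i\|^2\le\|N_i^t\|^2+\beta^2\|V_i^t\|^2\le\|W_i^t\|^2-\delta\|V_i^t\|^2.$$

Since $e_ie_i^\top M\in\mathcal T$, (C.1) gives $m:=c\|(PM)_i\|\le\sqrt{2p\nu}$. By induction, $\|V_i^t\|\le\|W_i^t\|\le(t+1)m$. The bound on $B_i^t$ follows from (C.3). The same display gives

$$\delta\|V_i^s\|^2\le\|W_i^s\|^2-\|W_i^{s+1}\|^2+2m\|W_i^{s+1}\|,$$

and we sum this over $s$. ∎

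### C.3. Tracking the scalar recursion

Put $\Delta^t=V^t-a_tM$ and $b_t=a_t-\beta a_{t-1}$. Define

$$Z^t=(t+\beta)M-\sum_{s<t}V^s-\beta V^{t-1},\qquad\Gamma^t=-p\Big(\sum_{s<t}\Delta^s+\beta\Delta^{t-1}\Big),$$

$$\Xi^t=(P-p)Z^t-h\sum_{s=1}^tB^s.$$

Summing (4.1) gives $b_t=p\,(t+\beta-\sum_{s<t}a_s-\beta a_{t-1})$, so $|b_t|\lesssim pt$. Summing (C.3) gives

$$B^t=pZ^t+\Xi^t=b_tM+\Gamma^t+\Xi^t. \tag{C.5}$$

**Lemma C.3.** *There are $C_1,C_2\ge1$, depending only on $\eta$, with the following property. Put $\zeta=C_1K^2\varepsilon$ and $\omega=C_2K\zeta$. If $c_\eta$ is small enough, then $\omega\le\frac1{10}$, and throughout the window*

$$\|\Xi^t\|_{\rm op}\le\zeta pt,\qquad\|\Delta^t\|_{\rm op}\le\omega a_t,\qquad\|N^t\|_{\rm op}\le2\zeta pt.$$

*Proof.* We use induction on $t$. Suppose that the bounds hold for $1\le s<t$. Then $\sigma_r(V^s)\ge a_s/2$ for these $s$. The hidden constants below do not depend on $C_1$ or $C_2$.

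*The bound on $\Xi^t$.* Factor each $V^s$ by splitting its singular values evenly between its two singular bases. The $i$th row of the left factor has squared norm at most $\|V_i^s\|^2/\sigma_r(V^s)$, and the right factor is treated in the same way. Concatenating these factors gives

$$\|Z^t\|_{\max}\lesssim t\nu+\max_i\sum_{1\le s<t}\frac{\|V_i^s\|^2}{a_s},$$

where the maximum runs over rows and columns. There are two cases.

- If $\delta\ge p$, then $\vartheta\le2\delta$, and Lemma C.2 gives $\sum_{s\le k}\|V_i^s\|^2\lesssim k\nu\alpha_k$. We split the sum into dyadic blocks and use $a_s\gtrsim\alpha_s/K$ and $\alpha_{2k}\le4\alpha_k$. The sum is then $\lesssim Kt\nu$.
- If $\delta<p$, then $\eta\sqrt p\le\vartheta\le2p$. Hence $p\gtrsim1$, $a_s\gtrsim1$ and $t\lesssim K$. The sum is $\lesssim t^3\nu\lesssim K^2t\nu$.

So (C.1) gives $\|(P-p)Z^t\|_{\rm op}\lesssim K^2\varepsilon pt$. By Lemma C.2 and (4.3),

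$$h\sum_{s\le t}\|B^s\|\lesssim ht^2\sqrt{np\nu}\le\varepsilon p^2t^2\lesssim K\varepsilon pt.$$

This proves the first bound and fixes $C_1$.

*The bound on $\Delta^t$.* By (C.3) and (C.5),

$$\begin{pmatrix}\Delta^s\\\Gamma^{s+1}\end{pmatrix}=\mathbf A\begin{pmatrix}\Delta^{s-1}\\\Gamma^s\end{pmatrix}+\begin{pmatrix}1\\-(1+\beta)p\end{pmatrix}(\Xi^s-N^s),\qquad\Delta^0=\Gamma^1=0.$$

Therefore

$$W^t-a_tM=\Delta^t+N^t=\Xi^t+\sum_{1\le s<t}\phi_{t-s}(\Xi^s-N^s).$$

By Lemma C.1(ii), this matrix has operator norm $\lesssim\zeta\alpha_t\lesssim K\zeta a_t$. We fix $C_2$ so that

$$\|W^t-a_tM\|_{\rm op}\le\omega a_t/2. \tag{C.6}$$

Then $\|N^t\|_{\rm op}=\sigma_{r+1}(W^t)\le\omega a_t/2$, and the second bound follows.

*The bound on $N^t$.* For $t=1$ it follows from $W^1=a_1M+\Xi^1$. For $t\ge2$, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $V^{t-1}$. By the induction hypothesis,

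$$\|\Pi M\|_{\rm op},\ \|M\Pi'\|_{\rm op}\le\omega,\qquad\|\Pi V^s\|_{\rm op},\ \|V^s\Pi'\|_{\rm op}\le2\omega a_s\quad(s<t).$$

The identity $X=XX^+X$ then gives $\|\Pi M\Pi'\|_{\rm op}\le\omega^2$ and $\|\Pi V^s\Pi'\|_{\rm op}\le8\omega^2a_s$.

Write $W^t=\beta V^{t-1}+pZ^t+\Xi^t$ in blocks with respect to the singular spaces of $V^{t-1}$, with $W_{11}$ of size $r\times r$. The preceding bounds and (C.6) give

$$\|W_{22}\|_{\rm op}\le\zeta pt+O(\omega^2pt),\qquad\|W_{21}\|_{\rm op}\lesssim\omega pt,\qquad\|W_{12}\|_{\rm op}\le2\omega a_t.$$

Since $\|\Pi Q\|_{\rm op},\|\Pi'R\|_{\rm op}\le\omega$, we also have $\sigma_r(W_{11})\ge(1-\omega^2-\omega/2)a_t\ge a_t/2$. Replacing $W_{22}$ by $W_{21}W_{11}^{-1}W_{12}$ produces a matrix of rank $r$. Hence

$$\|N^t\|_{\rm op}\le\|W_{22}-W_{21}W_{11}^{-1}W_{12}\|_{\rm op}\le\zeta pt+O(\omega^2pt).$$

Finally, $\omega^2/\zeta=C_1C_2^2K^4\varepsilon$. For small $c_\eta$ the last term is therefore at most $\zeta pt$. ∎

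Since $a_t\le2$, Lemma C.3 proves (4.4).

### C.4. Linear convergence

Put $d^t=P_{\mathcal T}D^t$, $y^t=P_{\mathcal T}B^t-\delta M$ and $x^t=(d^t,y^{t+1})$. By (C.3), for $t\ge0$,

$$x^{t+1}=\mathbf Ax^t+e,\qquad e=\big(-\tilde N,\ (1+\beta)p\tilde N-g-h(y^{t+2}+\delta M)\big),$$

where

$$\tilde N=P_{\mathcal T}N^{t+1},\qquad g=P_{\mathcal T}(P-p)\big((1+\beta)D^{t+1}-\beta D^t\big).$$

Define $\mathcal L_t=\langle x^t,\mathbf Lx^t\rangle$ and $\mathcal D_t=\langle x^t,\mathbf Dx^t\rangle$, and write $\mathbf Lx^{t+1}=(q_1,q_2)$. Put $\varepsilon'=K^3\varepsilon$. We will use the three conditions

$$\|N^{t+1}\|_{\rm op}\lesssim\varepsilon'\vartheta,\qquad\|D^s\|\le2\|d^s\|\ \ (s=t,t+1),\qquad\|(P-p)q_2\|_{\rm op}\lesssim\varepsilon'\vartheta. \tag{C.7}$$

**Step 1. Conditions (C.7) imply a contraction.** Convexity of the quadratic form and Lemma C.1(iii) give

$$\mathcal L_{t+1}\le\bar\rho^2(\mathcal L_t-\mathcal D_t)+2\langle e,(q_1,q_2)\rangle,$$

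$$\|q_1\|\lesssim\sqrt{\mathcal D_{t+1}/\vartheta},\qquad\|q_2\|\lesssim\sqrt{\vartheta\mathcal D_{t+1}}/p.$$

We estimate the parts of $e$ in turn.

Let $\Pi$ project onto the complement of the column space of $V^{t+1}$. Then $Q^\top N^{t+1}=Q^\top\Pi N^{t+1}$ and $\|\Pi Q\|\le\|\Pi M\|\le\|D^{t+1}\|$. The same argument applies on the right, so

$$\|\tilde N\|\le2\|N^{t+1}\|_{\rm op}\|D^{t+1}\|\lesssim\varepsilon'\sqrt{\vartheta\mathcal D_{t+1}}.$$

Thus the two terms containing $\tilde N$ contribute $\lesssim\varepsilon'\mathcal D_{t+1}$.

For $g$, we split $D^s$ along $\mathcal T$ and $\mathcal T^\perp$. By (4.3) and Lemma 3.3(i), for $s=t,t+1$,

$$|\langle(P-p)D^s,q_2\rangle|\le\varepsilon p\|d^s\|\|q_2\|+\tfrac12\|(P-p)q_2\|_{\rm op}\|D^s\|^2\lesssim\varepsilon'(\mathcal D_t+\mathcal D_{t+1}).$$

Since $h\le\varepsilon p$, we have $h\|y^{t+2}\|\|q_2\|\lesssim\varepsilon\mathcal D_{t+1}$. Young's inequality gives

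$$2\delta h\|M\|\|q_2\|\le\tfrac1{40}\mathcal D_{t+1}+\Phi,\qquad\Phi\asymp\vartheta(\delta h/p)^2\|M\|^2.$$

For small $c_\eta$, the whole error term is at most $\frac1{20}(\mathcal D_t+\mathcal D_{t+1})+\Phi$. Put $\tilde{\mathcal L}_t=\mathcal L_t-\frac12\mathcal D_t\ge\frac12\mathcal L_t$. Since $\bar\rho^2/2\ge\frac1{18}$, we conclude that

$$\tilde{\mathcal L}_{t+1}\le\bar\rho^2\tilde{\mathcal L}_t+\Phi. \tag{C.8}$$

**Step 2. Conditions (C.7) hold for $0\le t\le t_*$.** The first follows from Lemma C.3, because $p(t+1)\lesssim K\vartheta$.

For the second, note that $D^0=-M\in\mathcal T$. For $s$ in the window,

$$P_{\mathcal T^\perp}D^s=(I-QQ^\top)\Delta^s\,(V^s)^+\,D^s(I-RR^\top),$$

and this matrix has norm at most $2\omega\|D^s\|$.

For the third, (2.2) shows that every $X$ satisfies

$$\|P_{\mathcal T}X\|_{\max}\le\sqrt\nu\max_j\|Q^\top Xe_j\|+\sqrt\nu\max_i\|X_iR\|+\nu\|X\|_{\rm op}.$$

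Also $\|M\|_{\max}\le\nu$, because $M=Q(Q^\top M)$. We apply these bounds to

$$d^s=(a_s-1)M+P_{\mathcal T}\Delta^s,\qquad y^s=(b_s-\delta)M+P_{\mathcal T}(B^s-b_sM).$$

By Lemma C.2, the rows and columns of $\Delta^s$ have norm $\lesssim K\vartheta\sqrt{\nu/p}$. Hence $\|d^s\|_{\max}\lesssim K\nu\vartheta/\sqrt p$.

Since $B^s$ is supported on $\Omega$, (C.1) and Lemma C.2 give

$$\|Q^\top B^se_j\|\le\|P_{\mathcal T}(B^se_je_j^\top)\|\le\sqrt{2p}\,\|B^se_j\|\lesssim ps\sqrt\nu,$$

and the same bound holds for $\|B_i^sR\|$. By (C.5) and Lemma C.3, $\|B^s-b_sM\|_{\rm op}\lesssim ps$. Hence $\|y^s\|_{\max}\lesssim K\nu\vartheta$.

Lemma C.1(iii) now gives $\|q_2\|_{\max}\lesssim K\nu\vartheta/p$, and (C.1) yields the third condition.

We have $\|d^0\|=\|M\|$ and $\|y^1\|\le(4p+\delta)\|M\|$, so $\mathcal L_0\lesssim(\vartheta^2/p)\|M\|^2$. Iterating (C.8) and using $1-\bar\rho\gtrsim p/\vartheta$, we obtain

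$$\|D^t\|^2\lesssim\mathcal L_t\lesssim\frac{\vartheta^2}p\Big(\bar\rho^{\,2t}+\Big(\frac{\delta h}p\Big)^2\Big)\|M\|^2.$$

This proves (4.5) for $t\le t_*$.

**Step 3. If $h=0$, conditions (C.7) hold for all $t$.** Every entry of $(P-p)\mathbf 1$ has modulus at least $p$, so (4.3) implies $\varepsilon\ge\nu\ge1/n$. Hence $\varepsilon'\vartheta\ge n^{-2}$, and $n$ is large when $c_\eta$ is small. We also have $\mathcal L_0\lesssim n\nu/p\le n$, $\bar\rho^{\,t_*}\le n^{-20}$ and $(1-\bar\rho)^{-1}\lesssim n$.

Let $t>t_*$, and suppose that (C.7), and hence (C.8), holds at all earlier steps. Then $\|D^s\|+\|y^{s+1}\|\lesssim\sqrt n\,\bar\rho^{\,s}$ for $s\le t$. By (C.3), $\|W^{s+1}-W^s\|\le3\|D^s\|+2\|D^{s-1}\|$. Summing over $t_*\le s\le t$ gives

$$\|N^{t+1}\|_{\rm op}\le\|W^{t+1}-M\|_{\rm op}\le\|N^{t_*}\|_{\rm op}+O(n^{-18})\lesssim\varepsilon'\vartheta.$$

This is the first condition.

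Apply Lemma 3.3(ii) to $W^{t+1}$ with $S=P_{\mathcal T^\perp}W^{t+1}$. Here $\|S\|_{\rm op}\le\frac12$ and $E=\beta d^t+y^{t+1}$. We obtain $\|D^{t+1}\|\le4\|E\|\lesssim n^{-19}$. Lemma 3.3(i) with $S=P_{\mathcal T^\perp}D^{t+1}$ then gives $\|P_{\mathcal T^\perp}D^{t+1}\|\le\frac12\|D^{t+1}\|^2$, which implies the second condition.

Finally, (C.3) gives $\|y^{t+2}\|\lesssim n^{-19}$. Thus $\|q_2\|\lesssim n^{-18}$, which implies the third condition.

The constants in this step do not depend on $t$. By induction, (C.8) holds for all $t$, and so does (4.5). ∎

## References

[1] J. H. Alcantara, C.-p. Lee and A. Takeda, *A four-operator splitting algorithm for nonconvex and nonsmooth optimization*, arXiv:2406.16025.

[2] F. Andersson, M. Carlsson and C. Olsson, *Convergence of dual ascent in non-convex/non-differentiable optimization*, arXiv:1609.06576.

[3] F. J. Aragón Artacho and R. Campoy, *Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces*, Numer. Algorithms, 82 (2019).

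[4] F. Atenas and M. Solodov, *Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity*, arXiv:2611.35197.

[5] M.-F. Balcan, Y. Liang, D. P. Woodruff and H. Zhang, *Matrix completion and related problems via strong duality*, arXiv:1704.08683.

[6] R. F. Barber and W. Ha, *Gradient descent with non-convex constraints: local concavity determines convergence*, Inf. Inference, 7 (2018).

[7] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, *The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014).

[8] S. Bhojanapalli and P. Jain, *Universal matrix completion*, ICML, 2014.

[9] F. Bian and X. Zhang, *A three-operator splitting algorithm for nonconvex sparsity regularization*, arXiv:2006.08951.

[10] F. Bian and X. Zhang, *A parameterized Douglas–Rachford splitting algorithm for nonconvex optimization*, arXiv:1910.05544.

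[11] J.-F. Cai, X. Lu and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.

[12] Y. Chen, *Incoherence-optimal matrix completion*, IEEE Trans. Inform. Theory, 61 (2015).

[13] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal., 25 (2017).

[14] L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, Math. Comp., 85 (2016).

[15] L. Ding and Y. Chen, *Leave-one-out approach for matrix completion: primal and dual analysis*, IEEE Trans. Inform. Theory, 66 (2020).

[16] R. Ge, J. D. Lee and T. Ma, *Matrix completion has no spurious local minimum*, NeurIPS, 2016.

[17] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011).

[18] C. Grussler and P. Giselsson, *Local convergence of proximal splitting methods for rank constrained problems*, arXiv:1710.04248.

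[19] C. Grussler, A. Rantzer and P. Giselsson, *Low-rank optimization with convex constraints*, IEEE Trans. Automat. Control, 63 (2018).

[20] E. Hariri, *Optimal matrix completion*, arXiv:2611.40571.

[21] R. Hesse, D. R. Luke and P. Neumann, *Alternating projections and Douglas–Rachford for sparse affine feasibility*, IEEE Trans. Signal Process., 62 (2014).

[22] G. Li and T. K. Pong, *Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems*, Math. Program., 159 (2016).

[23] C. Ma, K. Wang, Y. Chi and Y. Chen, *Implicit regularization in nonconvex statistical estimation*, Found. Comput. Math., 20 (2020).

[24] M. Pilanci, M. J. Wainwright and L. El Ghaoui, *Sparse learning via Boolean relaxations*, Math. Program., 151 (2015).

[25] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results*, SIAM J. Optim., 30 (2020).

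[26] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[27] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894.

[28] *Optimal sampling and nonconvex recovery for matrix completion*, arXiv:2612.47139.
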